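# Collapse of the Cucker–Smale Schrödinger Bridge on the Multidimensional Torus under Heavy-Tailed Velocity Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the positions of a swarm are observed, the Schrödinger bridge over Cucker–Smale kinetics charges both for control energy and for the departure of the initial velocities from a prior. Its minimal cost is meant to measure how unlikely a pair of snapshots is. We ask when it does so. We work on the flat torus, with final densities of finite entropy and a velocity prior that has finite variance and is independent of position. Suppose that the dimension is at least two, the communication weight has no nonzero period, and the prior is heavy-tailed. For an isotropic prior, heavy-tailed means that no exponential moment is finite. We prove that the minimal cost is then zero for *every* pair of snapshots. A vanishing fraction of fast agents exerts shear forces on the others at vanishing cost, and inertia converts these divergence-free forces into arbitrary changes of density. The assumptions are sharp in several respects. If the prior has an exponential moment, the cost vanishes only at the uncontrolled prediction, and if it has all exponential moments, a minimizer exists. On the circle, a heavy-tailed prior makes exactly the rotations of the prediction free.

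## I. INTRODUCTION

Velocity alignment is among the simplest mechanisms that produce coherent motion in a population. In the Cucker–Smale model [1], each agent relaxes its velocity toward those of the others, at rates that depend on distance. Observations of such populations often record positions only. The *Schrödinger bridge* turns two of these snapshots into an inference: it selects the evolution that fits them and is closest, in relative entropy, to a prior model.

Eldesoukey, Haider, Napolitano, Chen, and Halder [2] formulated this problem for Cucker–Smale kinetics. Since the velocities are hidden, their criterion has two parts. One is the energy of a corrective drift. The other is the entropy of the initial state relative to a prior. They derived necessary optimality conditions and solved them numerically on a periodic domain.

The present work asks: *when do two snapshots carry any evidence against the prior model?* For non-interacting agents, Pinsker's inequality shows that any mismatch with the prediction has a positive cost. With alignment, the two ingredients of the problem measure different things. Entropy charges for the *mass* of a subpopulation, whereas alignment transmits its *momentum*. A fraction $1/R$ of agents with speed $R$ carries momentum of order one. Its entropy is about $R^{-1}$ times the negative log-probability of that speed, which tends to zero if the tail is heavier than exponential.

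One might expect such agents to buy a free drift of the center of mass and nothing more. We show that this is correct on the circle. In higher dimensions they buy every final density.

**Scope and Significance**

We work on the torus $\mathbb T^d$, with a velocity prior of finite variance that is independent of position, and with final densities of finite entropy. For the Cucker–Smale weights $K(1+|x|^2)^{-\gamma}$ with $\gamma>0$ and an isotropic prior, the results are as follows.

| Velocity prior | Targets of zero cost | Minimizer |
|---|---|---|
| All exponential moments finite | the prediction only | exists |
| Some, but not all, finite | the prediction only | left open |
| None finite, $d=1$ | all rotations of the prediction | not attained at zero cost, except by an uncontrolled evolution |
| None finite, $d\ge2$ | all targets | exists only if an uncontrolled evolution reaches the target |

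The endpoint constraints are met exactly throughout. The collapse in the last row holds for every horizon, coupling strength, and positive noise intensity. It also has a meaning for finite swarms: in that regime, no open set of spatial patterns is exponentially unlikely in the number of agents.

**Relation to Prior Work**

Non-interacting kinetic bridges with spatial constraints were studied in [3,4], and first-order mean-field bridges in [5]. The relative entropy used here is the large-deviation rate identified by Fischer [6], under regularity and growth assumptions. The sequel [7] to [2] treats spatial constraints for globally Lipschitz interactions on $\mathbb R^d$ and leaves the existence of minimizers open. Bayraktar, Ding, and Horikawa [8] prove the existence of equilibria for a non-cooperative version. They prescribe phase-space endpoints and use a bounded modification of the alignment force, so the effect studied here cannot arise. Our fixed-point step is of the same type as theirs.

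It is classical that a few large summands govern the deviations of heavy-tailed sums [9]. Relatedly, Sanov's theorem holds in the Wasserstein distance $W_1$ exactly when all exponential moments are finite [10]. Steering by a few leaders also appears in sparse mean-field control [11], where the leaders carry a fixed weight. Our leaders have vanishing weight and cannot afford to turn. The new points are that they can nonetheless exert prescribed shear forces, and that these forces suffice to make the entire cost vanish.

The generation of Fourier modes follows the saturation method of Agrachev and Sarychev [12]. Related controllability results concern volume-preserving diffeomorphisms [13] and Liouville equations with potential forces [14]. The lower bounds adapt the velocity truncation of Bolley, Cañizo, and Carrillo [15] and the known first-order reduction of the one-dimensional model [16].

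## II. SCHRÖDINGER BRIDGE FORMULATION

### A. Spatial Endpoint Marginal Constraints

Fix $T,\sigma>0$ and let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The communication weight $a:\mathbb T^d\to[0,\infty)$ is even and Lipschitz, with $a_0:=\int a>0$. We write $\|a\|:=\max(\sup a,\operatorname{Lip}a)$.

We call $a$ *aperiodic* if $a(\cdot+x_*)=a$ implies $x_*=0$ in $\mathbb T^d$. The weight $K(1+|x|^2)^{-\gamma}$, with $|x|$ the distance to the origin on the torus and $\gamma>0$, is aperiodic because it has a unique maximum.

Let $P$ be a law on continuous paths $(X_t,V_t)\in\mathbb T^d\times\mathbb R^d$ with $\sup_t\mathbb E|V_t|<\infty$, and let $\mu_t$ be its marginals. The alignment force is

$$
\begin{gathered}
f_t[P](x,v)=b_t[P](x)-A_t[P](x)\,v,\\
A_t[P](x)=\mathbb E\,a(x-X_t),\qquad b_t[P](x)=\mathbb E[a(x-X_t)V_t].
\end{gathered}\tag{1}
$$

We call $(A[P],b[P])$ the *fields* of $P$. Their sizes and Lipschitz constants in $x$ are at most $\|a\|$ and $\|a\|\,\mathbb E|V_t|$, respectively.

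The initial prior is $\nu_0=\rho_{\rm initial}\otimes\xi$. Here $\rho_{\rm initial}$ is any probability measure, and $\xi$ is a probability measure with finite second moment. Let $Q(P)$ be the law of

$$
dX_t=V_t\,dt,\qquad dV_t=f_t[P](X_t,V_t)\,dt+\sigma\,dB_t,\qquad (X_0,V_0)\sim\nu_0 .
$$

With $H$ denoting relative entropy, the problem of [2, Sec. III B] on the torus is

$$
\mathcal C(\rho_{\rm final}):=\inf\big\{J(P):X_0\sim\rho_{\rm initial},\ X_T\sim\rho_{\rm final}\big\},\qquad J(P):=H(P,Q(P)).\tag{2}
$$

We always assume that $H(\rho_{\rm final},{\rm Leb})<\infty$.

A law with $P=Q(P)$ is an *uncontrolled solution*. One exists by Appendix A. We fix one and call its terminal spatial marginal $\rho^{\rm unc}$ the *prediction*.

### B. Stochastic Control Formulation

Let $(A,b)$ be bounded and uniformly Lipschitz in $x$. Let $Q^{A,b}$ be the law of the kinetic diffusion with drift $b-Av$ and a given initial law $\nu$. Suppose that $P$ is the law of a process satisfying

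$$
dX_t=V_t\,dt,\qquad dV_t=\big(b_t(X_t)-A_t(X_t)V_t+u_t\big)dt+\sigma\,dB_t,
$$

with $u$ progressively measurable for some filtration in which $B$ is Brownian. Then

$$
H(P,Q^{A,b})\le H(\mu_0,\nu)+\frac1{2\sigma^2}\,\mathbb E\int_0^T|u_t|^2dt.\tag{3}
$$

Conversely, every $P$ for which the left side is finite has such a representation with equality. This is Girsanov's theorem under a finite entropy condition [17]. It applies because the trajectory and the pair consisting of the initial state and the driving path determine each other.

Gronwall's inequality gives

$$
\sup_t|V_t|\le C\Big(1+|V_0|+\int_0^T|u_t|\,dt+\sup_t|B_t|\Big),\tag{4}
$$

where $C$ depends on $T$, $\sigma$, and the bounds on $A,b$. We also use Pinsker's inequality $\|\mu-\nu\|_1\le\sqrt{2H(\mu,\nu)}$ and the entropy inequality $\int g\,d\mu\le H(\mu,\nu)+\log\int e^g d\nu$.

Let $\mathcal D_\Lambda$ be the set of pairs $(A,b)$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$. With the weak $L^2$ topology it is convex, compact, and metrizable. The following lemma is proved in Appendix A.

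**Lemma 1.** *Fix the initial law $\nu$, and let $(A_n,b_n)\to(A,b)$ in $\mathcal D_\Lambda$. Then $Q^{A_n,b_n}\to Q^{A,b}$ weakly.*

*Suppose also that $H(P_n,Q^{A_n,b_n})$ is bounded and that $|V_0|$ is uniformly integrable under the laws $P_n$. Then, along a subsequence, $P_n$ converges weakly to a law $P$, the fields of $P_n$ converge pointwise and boundedly to those of $P$, and*
$$H(P,Q^{A,b})\le\liminf_n H(P_n,Q^{A_n,b_n}).$$

### C. Main Results

Let $\mathbb B(v,r)$ denote the closed ball of radius $r$ about $v$. Define the tail rate

$$
\alpha:=\liminf_{R\to\infty}\frac1R\,\sup_{|v|=R}\log\frac1{\xi(\mathbb B(v,1))}\in[0,\infty].\tag{5}
$$

We call $\xi$ *heavy-tailed* if $\alpha=0$. Student and stretched-exponential laws are examples, as is any mixture containing one of them.

For an isotropic $\xi$, we have $\alpha=0$ exactly when $\int e^{c|v|}d\xi=\infty$ for all $c>0$. Indeed, an exponential moment gives $\xi(\mathbb B(v,1))\le Ce^{-c|v|}$ and hence $\alpha>0$. Conversely, $\alpha>0$ and isotropy give such a bound, and hence an exponential moment.

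**Theorem 1.** *Let $d\ge2$, let $\xi$ be heavy-tailed, and let $a$ be aperiodic. Then $\mathcal C(\rho_{\rm final})=0$ for every $\rho_{\rm initial}$ and every $\rho_{\rm final}$ of finite entropy. The infimum is approached by laws with bounded initial velocities and $\sup_t\mathbb E|V_t|^2<\infty$. It is not attained if, for example, $\rho_{\rm final}$ vanishes on a set of positive measure.*

*If instead $a$ has a period $x_*\ne0$ and $\rho_{\rm initial}$ is uniform, then for every prior*
$$\mathcal C(\rho_{\rm final})\ge\tfrac18\|\rho_{\rm final}-\rho_{\rm final}(\cdot-x_*)\|_1^2 .$$

**Corollary.** *Assume that $d\ge2$, $\xi$ is heavy-tailed, and $a$ is aperiodic. Let $N$ agents start independently from $\nu_0$ and follow the uncontrolled dynamics*
$$dX^i=V^idt,\qquad dV^i=\frac1N\sum_j a(X^i-X^j)(V^j-V^i)\,dt+\sigma\,dB^i,$$
*with independent Brownian motions. For every nonempty weakly open set $\mathcal U$ of probability measures on $\mathbb T^d$,*
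$$\lim_{N\to\infty}\frac1N\log\operatorname{Prob}\Big(\frac1N\sum_i\delta_{X_T^i}\in\mathcal U\Big)=0 .$$

**Theorem 2.** *Let $d\ge1$ and suppose that $\int e^{c|v|}d\xi<\infty$ for some $c>0$. For every $p>2$ there is $c_p>0$, independent of $\rho_{\rm final}$, such that*
$$\mathcal C(\rho_{\rm final})\ge c_p\,W_1(\rho_{\rm final},\rho^{\rm unc})^p .$$
*If the integral is finite for every $c>0$, the infimum in (2) is finite and attained.*

**Theorem 3.** *Let $d=1$. There is $c>0$, independent of $\rho_{\rm final}$, such that*
$$\mathcal C(\rho_{\rm final})\ge c\,\min_s W_1\big(\rho_{\rm final},\rho^{\rm unc}(\cdot-s)\big)^2 .$$
*If $\xi$ is heavy-tailed, then $\mathcal C(\rho_{\rm final})=0$ if and only if $\rho_{\rm final}$ is a rotation of $\rho^{\rm unc}$.*

## III. BRIDGES WITH HEAVY-TAILED PRIORS

Let $S:=\{k\in\mathbb Z^d\setminus\{0\}:\hat a(k)\ne0\}$. The Fourier coefficients $\hat a(k)$ are real and $S=-S$. A *shear* is a vector field

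$$
\theta\cos(2\pi k\cdot x+\vartheta),\qquad k\in S,\quad\theta\in\mathbb Z^d,\quad\theta\cdot k=0,\quad \vartheta\in\mathbb R .
$$

Let $\mathcal E$ be the real span of the shears. A *shear force* is a piecewise constant function $F$ of time with values in $\mathcal E$. When $d=1$, the only shear force is zero.

If such a force were supplied for free, the cost of $P$ would be

$$
J_F(P):=H\big(P,Q^{A[P],\,b[P]+F}\big),
$$

with initial prior $\nu_0$. We first show that fast agents supply $F$ at a price proportional to $\alpha$. We then show that a suitable $F$ makes $J_F$ arbitrarily small.

### A. Shear Forces Exerted by Fast Agents

**Proposition 1.** *Let $d\ge1$ and $\alpha<\infty$, and let $F$ be a shear force. Let $P$ satisfy $X_0\sim\rho_{\rm initial}$, $\sup_t\mathbb E|V_t|^2<\infty$, and $J_F(P)<\infty$. Suppose its terminal spatial density $\rho$ has finite entropy. Then, for every $s_*\in\mathbb R^d$,*

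$$
\mathcal C\big(\rho(\cdot-s_*)\big)\le J_F(P)+\Pi\,\alpha,\tag{6}
$$

*where $\Pi<\infty$ depends on $a,T,P,F,s_*$ but not on $\xi$. The laws constructed to prove (6) have bounded second moments, and they have bounded initial velocities if $P$ does.*

*Proof.* Let $u$ be a control that represents $J_F(P)$ with equality in (3). We add to $P$ a small population of *leaders* with speed of order $R$ and mass of order $1/R$. They wind along closed geodesics, while drifting from one geodesic to another at bounded speed.

**Step 1 (Momentum profiles).** Since $\hat a\ne0$ on $S$, we can write $F$ as a finite sum

$$
F=\sum_j\theta_j\,(a*\varphi_j).
$$

Here $\theta_j\in\mathbb Z^d\setminus\{0\}$. Each $\varphi_j(t,\cdot)$ is a trigonometric polynomial with zero mean and $\theta_j\cdot\nabla\varphi_j=0$, piecewise constant in $t$. After adding terms with $\varphi_j=0$, we may assume that the $\theta_j$ span $\mathbb R^d$ and sum to zero.

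Define $M_j(t)$ and $s(t)$ by

$$
\dot M_j=-a_0M_j-\int A_t[P]\,\varphi_j\,dx,\qquad \ddot s=a_0\sum_j\theta_jM_j,\qquad s(0)=\dot s(0)=0 .
$$

Then $s(T)$ is a positive multiple of $\sum_j\theta_jM_j(0)$ plus a fixed vector. Choose the numbers $M_j(0)$ so that $s(T)=s_*$. Adding a common constant to them does not change $s$. We may therefore also arrange that

$$
m_j(t,x):=M_j(t)+\varphi_j(t,x-s(t))
$$

is bounded below by a positive constant. Set $\Pi:=\sum_j|\theta_j|M_j(0)$.

Let $\tilde P$ be the law of $(X+s,V+\dot s)$. It has the same initial law as $P$, and its terminal spatial density is $\tilde\rho:=\rho(\cdot-s_*)$. By Galilean invariance of (1), its drift is $f[\tilde P]+G+u$, where

$$
G:=\sum_j\theta_j\,(a*m_j).
$$

Write $A:=A[\tilde P]$. This function is Lipschitz in $(t,x)$, because $\mathbb E|V_t|$ is bounded. By construction,

$$
M_j=\int m_j\,dx,\qquad \dot M_j=-\int A_t\,m_j\,dx,\qquad\theta_j\cdot\nabla m_j=0.\tag{7}
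$$

**Step 2 (Nominal paths).** Fix $j$ and drop it from the notation. Let $h>0$ be small, with $T/h$ an integer. Let $R$ be large, taken along a sequence that realizes the lower limit in (5), and put $\lambda:=R/|\theta|$.

In the rest of this proof, $C$ is independent of $h$ and $R$. Constants in $O(\cdot)$ may depend on $h$, but not on $R$ or on the random choices below.

For a function $g$ on the torus, write $g^\theta(x):=\int_0^1g(x+r\theta)\,dr$. If $g^\theta=0$, then

$$
\mathcal Ig(x):=\int_0^1r\,g(x+r\theta)\,dr
$$

satisfies $\theta\cdot\nabla\mathcal Ig=g$ and $(\mathcal Ig)^\theta=0$. Define

$$
\Phi_1:=\mathcal I(A-A^\theta),\qquad\Phi_2:=\mathcal I\Phi_1 .
$$

Both are Lipschitz in $(t,x)$ and continuously differentiable in the direction $\theta$.

Partition $\mathbb T^d$ into cubes of side $1/\lceil\lambda\rceil$. Draw the following independently:

- $X_0\sim\rho_{\rm initial}$, and $V_0$ from $\xi$ conditioned on $\mathbb B(\lambda\theta,1)$;
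- points $Y_i$ with density $m(ih,\cdot)/M(ih)$, for $1\le i\le T/h-2$;
- a cube $\mathfrak q$ with probability $\tilde\rho(\mathfrak q)$, whose center we call $x_1$;
- a uniform variable $\zeta\in[0,1]$.

Choose a $C^2$ path $y$, not depending on $\zeta$, whose first two derivatives are $O(1)$ and which satisfies

$$
y(0)=X_0,\qquad \dot y(0)=V_0-\lambda\theta+\theta\,\Phi_1(0,X_0),\qquad y(T)=x_1 .
$$

We also require $y=Y_i$ on each *plateau* $[ih+h^2,(i+1)h]$. The times outside the plateaus have total length at most $Ch$.

Define the nominal speed and distance by

$$
\omega(t):=\lambda\exp\Big(-\int_0^tA^\theta_r(y(r))\,dr\Big),\qquad\ell(t):=\int_0^t\omega(r)\,dr .
$$

Choose a real function $\kappa$ with $C^2$ norm $O(1)$ such that

$$
\kappa(0)=\dot\kappa(0)=0,\qquad \kappa=\zeta\ \text{ on }[h,T-h],\qquad\ell(T)+\kappa(T)\in\mathbb Z .
$$

Set $z:=y+\theta(\ell+\kappa)$. Then $z(T)=x_1$ on the torus. Since $A^\theta_t(z)=A_t^\theta(y)$, we have

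$$
\dot z=\theta\omega+O(1),\qquad\ddot z=-\theta\,\omega A^\theta_t(z)+O(1).\tag{8}
$$

The plateau contributions to the exponent of $\omega$ are independent and of size at most $Ch$. Their sum therefore has variance at most $Ch$. By (7) and the invariance of $m$ along $\theta$, its mean is a Riemann sum for $\int_0^t(-\dot M/M)\,dr$, with error at most $Ch$. Hence

$$
\mathbb E\,\big|\omega(t)/\lambda-M(t)/M(0)\big|\le C\sqrt h .
$$

On the $i$-th plateau, averaging over $\zeta$ replaces $a(x-z(t))$ by $a^\theta(x-Y_i)$. It follows that

$$
\sup_x\Big|\frac{M(0)}\lambda\,\mathbb E\big[a(x-z(t))\,\omega(t)\big]-(a*m)(t,x)\Big|\le C\sqrt h\tag{9}
$$

for $t$ outside a set of length at most $Ch$. The exceptional set includes the grid intervals that contain a jump of $m$. For all $t$, the left side of (9) is at most $C$.

**Step 3 (Removing the oscillating friction).** The path $z$ feels the averaged friction $A^\theta$, whereas an agent feels $A$. Canceling the difference by control would be too expensive, so we correct the path. Set

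$$
x(t):=z(t)-\theta\int_0^t\Phi_1(r,z(r))\,dr .
$$

Then $x(0)=X_0$ and $\dot x(0)=V_0$. For almost every $t$,

$$
\frac d{dt}\Phi_1(t,z)=\omega\,(A_t-A_t^\theta)(z)+O(1),\qquad\frac d{dt}\Phi_2(t,z)=\omega\,\Phi_1(t,z)+O(1).
$$

Divide the second identity by $\omega$ and integrate by parts. Both $1/\omega$ and its derivative are $O(1/\lambda)$, so $\int_0^t\Phi_1(r,z)\,dr=O(1/\lambda)$. Combining this with the first identity and (8) gives

$$
x=z+O(1/\lambda),\qquad\dot x=\theta\omega+O(1),\qquad\ddot x=-\theta\,\omega A_t(z)+O(1).\tag{10}
$$

**Step 4 (Noise and the exact terminal law).** We construct a process $e$ with $e(0)=\dot e(0)=0$ and $d\dot e=u^e\,dt+\sigma\,dB$ such that $x(T)+e(T)\sim\tilde\rho$ and

$$
\sup_t\mathbb E\big[\lambda^2|e|^2+|\dot e|^2\big]=O(1),\qquad\mathbb E\int_0^T|u^e|^2dt=O(\lambda^{2/3}).\tag{11}
$$

Let $n:=\lceil\lambda^{2/3}\rceil$ and write $e(t)=\sigma(T/n)^{3/2}\,\bar e(nt/T)$. The process $\bar e$ has unit noise and horizon $n$. The scaling multiplies the control energy by $\sigma^2$, and the length scale $\sigma(T/n)^{3/2}$ is comparable to $1/\lambda$.

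On $[0,n-1]$, apply the stable linear feedback $-\bar e-\bar e'$. The second moments stay bounded, and the energy is $O(n)$.

On $[n-1,n]$, condition on the past and on the random choices of Step 2. We want $x(T)+e(T)$ to have the law $\tilde\rho_{\mathfrak q}$, which is $\tilde\rho$ conditioned on $\mathfrak q$. By (10), this prescribes for $\bar e(n)$ a density supported in a ball of radius $O(1)$. The free law of $\bar e(n)$ is Gaussian, with mean $(\bar e+\bar e')(n-1)$ and covariance $I/3$. Reweight Wiener measure by the ratio of these two densities. The relative entropy is at most

$$
H(\tilde\rho_{\mathfrak q},{\rm Unif}_{\mathfrak q})+O\big(1+|(\bar e+\bar e')(n-1)|^2\big).
$$

By the chain rule for entropy, the mean of the first term is at most $H(\tilde\rho,{\rm Leb})$. The equality case of (3) thus supplies a control of mean energy $O(1)$ on the last interval. This also bounds the second moments there, and (11) follows.

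Let $P_j$ be the law of $(X,V):=(x+e,\dot x+\dot e)$. Its spatial endpoint marginals are exactly $\rho_{\rm initial}$ and $\tilde\rho$. By (10), (11), and the Lipschitz continuity of $A$,

$$
dV=\big(-A_t(X)V+r_t\big)dt+\sigma\,dB,\qquad\mathbb E\int_0^T|r_t|^2dt=O(R^{2/3}).\tag{12}
$$

Indeed, $r=u^e+O(1+\lambda|e|+|\dot e|)$.

**Step 5 (Mixing the populations).** Restore the index $j$ and put

$$
\varepsilon_j:=\frac{|\theta_j|M_j(0)}R,\qquad P^R:=\Big(1-\sum_j\varepsilon_j\Big)\tilde P+\sum_j\varepsilon_jP_j .
$$

This law has the required spatial marginals. By (9)–(11), its fields satisfy

$$
A[P^R]=A+O(1/R),\qquad b[P^R]=b[\tilde P]+G^R+O(1/R),
$$

where $G^R$ is bounded uniformly in $R$ and

$$
\int_0^T\sup_x|G^R-G|^2\,dt\le Ch .
$$

By convexity of $H(\cdot,Q(P^R))$, we may estimate each population separately using (3).

Relative to the drift $f[P^R]$, the population $\tilde P$ uses the control

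$$
u+G-G^R+O\big((1+|V|)/R\big).
$$

By (12), the population $P_j$ uses the control

$$
r+(A[P^R]-A)V-b[P^R].
$$

Since $\mathbb E|V_t|^2=O(R^2)$ under $P_j$, this control has energy $O(R^{2/3})$. After weighting by $\varepsilon_j$, it contributes $O(R^{-1/3})$. The initial entropy of $P_j$ equals $-\log\xi(\mathbb B(\lambda_j\theta_j,1))$, which is at most $(\alpha+o(1))R$.

Therefore

$$
\limsup_{R}J(P^R)\le H(\mu_0,\nu_0)+\Pi\alpha+\frac1{2\sigma^2}\Big[\Big(\mathbb E\int_0^T|u|^2dt\Big)^{1/2}+C\sqrt h\Big]^2 .
$$

Letting $h\to0$ proves (6). ∎

### B. Steering by Shear Forces

Shears are divergence free, so they could not compress a first-order swarm. For inertial agents, the situation is different. Given a shear force $F_*$ on $[0,1]$, let $\Psi_{F_*}(x):=y(1)$, where

$$
y''=F_*(s,y),\qquad y(0)=x,\qquad y'(0)=0 .
$$

The following lemma is proved in Appendix B.

**Lemma 2.** *Let $d\ge2$ and let $a$ be aperiodic. The time-one map of any smooth time-dependent vector field on $\mathbb T^d$ is a $C^\infty$ limit of maps $\Psi_{F_*}$.*

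We apply such a force during a short final window. The remaining work is to accommodate the noise, the interaction, and the exact endpoint constraints.

**Proposition 2.** *Let $d\ge2$, let $a$ be aperiodic, and let $\xi$ be any prior. Then $J_F(P)$ can be made arbitrarily small by a shear force $F$ and a law $P$ with $X_0\sim\rho_{\rm initial}$, $X_T\sim\rho_{\rm final}$, bounded initial velocities, and $\sup_t\mathbb E|V_t|^2<\infty$.*

*Proof.* **Step 1 (A smooth reference).** Fix a large $R_0$, and let $\nu$ be $\nu_0$ conditioned on $|v|\le R_0$. Let $\bar P$ be an uncontrolled solution started from $\nu$. In this proof, $C$ depends only on $R_0,a,\sigma,T,d$. Fix $\eta\in(0,1)$ and $0<\tau<\min(\eta,T)$.

Consider the process that follows $\bar P$ until time $T-\tau$ and has zero drift afterward. Let $p(x_0,x)$ be the density of $X_T$ given $X_0=x_0$. It is a mixture of translates of one periodized Gaussian. Hence it is smooth in $x$ and bounded above and below by positive constants. Put

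$$
q(x):=\int p(x_0,x)\,\rho_{\rm initial}(dx_0),\qquad\pi^0:=\rho_{\rm initial}(dx_0)\,p(x_0,x)\,dx .
$$

The ratio $\kappa:=p/q$ takes values in $[c,1/c]$ for some $c>0$.

**Step 2 (A map and a coupling).** The variational formula for entropy gives

$$
H(\rho_{\rm final},{\rm Leb})=\sup_{\psi\in C^\infty}\Big(\int\psi\,\rho_{\rm final}-\log\int e^\psi\Big).
$$

Thus $H(\rho_{\rm final},r)$ can be made arbitrarily small by a smooth positive density $r\propto e^\psi$.

Following Moser [18], the vector field $\nabla\Delta^{-1}(q-r)/((1-t)q+tr)$ carries $q$ to $r$ in unit time. By Lemma 2, we can approximate its time-one map in $C^1$ by a map $\Psi=\Psi_{F_*}$. We may then assume that $\Psi$ is a diffeomorphism and that $\hat\rho:=(\Psi^{-1})_\#\rho_{\rm final}$ makes

$$
H(\hat\rho,q)=H(\rho_{\rm final},\Psi_\#q)
$$

as small as we wish. Define

$$
\pi(dx_0,dx):=\Big[\kappa(x_0,x)+1-\int\kappa(x_0,x')\,\hat\rho(dx')\Big]\rho_{\rm initial}(dx_0)\,\hat\rho(dx).
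$$

The function $\kappa$ integrates to one against $\rho_{\rm initial}$ in its first variable, and against $q$ in its second. Hence $\pi$ has marginals $\rho_{\rm initial}$ and $\hat\rho$, and the bracket differs from $\kappa$ by at most $\|\hat\rho-q\|_1/c$. If $H(\hat\rho,q)$ is small enough, then $\pi\ge0$ and

$$
H(\pi,\pi^0)\le H(\hat\rho,q)+c^{-2}\|\hat\rho-q\|_1\le\eta.\tag{13}
$$

We now fix $F_*$, $\Psi$, and $\pi$.

**Step 3 (A short pulse).** For $\delta<\tau/2$, define

$$
F(t,x):=\delta^{-2}F_*\big((t-T+\delta)/\delta,\,x\big)\quad\text{on }[T-\delta,T],
$$

and set $F=0$ earlier. Put $\Lambda:=1+\sup|F_*|$.

Let $\mathcal D$ be the compact convex set of fields $(A,b)$ on $[T-\delta,T]$ whose sizes and Lipschitz constants in $x$ are at most $\|a\|$ and $\|a\|\Lambda/\delta$, respectively. For $(A,b)\in\mathcal D$, let $Q_{A,b}$ start from $\nu$ and have the drift

$$
\begin{cases}
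f[\bar P]&\text{on }[0,T-\tau),\\
0&\text{on }[T-\tau,T-\delta),\\
b-Av+F&\text{on }[T-\delta,T].
\end{cases}
$$

Let $\pi_{A,b}$ be the law of $(X_0,\Psi^{-1}(X_T))$ under $Q_{A,b}$. We claim that, for small $\delta$,

$$
\pi_{A,b}\ge e^{-\eta}\pi^0\qquad\text{for all }(A,b)\in\mathcal D.\tag{14}
$$

On the last window, write $t=T-\delta+\delta s$ and set

$$
\beta(s):=B_t-B_{T-\delta},\qquad y(s):=X_t,\qquad w(s):=\delta\,(V_t-\sigma\beta(s)).
$$

If the state at time $T-\delta$ is $(x,v)$, then

$$
\begin{gathered}
y'=w+\delta\sigma\beta,\qquad w'=F_*(s,y)+\delta^2b-\delta A\,(w+\delta\sigma\beta),\\
y(0)=x,\qquad w(0)=\delta v .
\end{gathered}
$$

Fix $L$, and suppose that $|v|\le L$ and $\sup|\beta|\le1$. Then $w$ is bounded uniformly in $\delta$. The system differs from $y'=w$, $w'=F_*$ by terms that are $O(\delta)$, together with their Lipschitz constants in $(y,w)$.

Apply Gronwall's inequality first to a single solution and then to the difference of two solutions, using the smoothness of $F_*$ in $y$. This shows that $x\mapsto y(1)$ is within $O(\delta)$ of $\Psi$ in the Lipschitz norm. Consequently, $x\mapsto\Psi^{-1}(y(1))$ is a bi-Lipschitz homeomorphism of the torus. It is within $O(\delta)$ of the identity and has Jacobian $1+O(\delta)$.

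Given the state $Z$ at time $T-\tau$, the state at time $T-\delta$ has the free transition density $g_{\tau-\delta}(Z;x,v)$ and is independent of $\beta$. This periodized Gaussian is positive and jointly continuous in all its arguments, including time. Also, $\operatorname{Prob}(\sup|\beta|\le1)\to1$ as $\delta\to0$. By the change-of-variables formula, the conditional law of $\Psi^{-1}(X_T)$ given $Z$ therefore dominates

$$
(1-o(1))\Big(\int_{|v|\le L}g_\tau(Z;x,v)\,dv\Big)dx .
$$

Here $o(1)$ is uniform over $\mathcal D$ and over $Z$ in compact sets.

Now average over $Z$ given $X_0=x_0$, keeping only the event $|V_{T-\tau}|\le L_0$. By (4) and $|V_0|\le R_0$, the discarded probability tends to zero as $L_0\to\infty$, uniformly in $x_0$. The spatial marginal of $g_\tau$ is bounded. Choosing $L_0$ and then $L$ large therefore makes the averaged integral uniformly close to $p(x_0,x)$. Since $p$ is bounded below, (14) follows.

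**Step 4 (Self-consistency).** Let $\mathcal P(A,b)$ be the convex set of laws $P$ with the prescribed spatial marginals and $H(P,Q_{A,b})\le2\eta$.

This set is nonempty. To see this, reweight $Q_{A,b}$ by $(d\pi/d\pi_{A,b})(X_0,\Psi^{-1}(X_T))$. The resulting law has the prescribed marginals. Its relative entropy is $H(\pi,\pi_{A,b})$, which is at most $2\eta$ by (13) and (14).

Every $P\in\mathcal P(A,b)$ has $|V_0|\le R_0$ and a control with $\mathbb E\int|u|^2\le4\sigma^2\eta$. By (4), its second moments are bounded on $[0,T]$, and they are at most $C$ on $[0,T-\delta]$. On the last window, Gronwall's inequality gives

$$
\mathbb E|V_t|\le e^{\|a\|\delta}\Big(C+\|a\|\Lambda+\frac{\Lambda-1}\delta\Big)\le\frac\Lambda\delta
$$

when $\delta$ is small. Hence the fields of $P$, restricted to that window, belong to $\mathcal D$.

Assign to $(A,b)$ the set of these restricted fields, as $P$ ranges over $\mathcal P(A,b)$. The values of this map are nonempty, and they are convex because the fields are affine in $P$. Its graph is closed by Lemma 1.

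The Fan–Glicksberg theorem [19] states that a closed-graph map from a nonempty compact convex subset of a Hausdorff locally convex space to its nonempty convex subsets has a fixed point. We thus obtain a law $P\in\mathcal P(A,b)$ whose own fields equal $(A,b)$ on the last window.

**Step 5 (The cost).** The drift of $Q_{A,b}$ now agrees with $f[P]+F$ on the last window. By (3),

$$
\begin{aligned}
J_F(P)\le{}&\log\frac1{\xi(\mathbb B(0,R_0))}+4\eta\\
&+\frac1{\sigma^2}\,\mathbb E\int_0^{T-\tau}|f[P]-f[\bar P]|^2dt+\frac1{\sigma^2}\,\mathbb E\int_{T-\tau}^{T-\delta}|f[P]|^2dt .
\end{aligned}
$$

The last term is at most $C\tau$.

For $t\le T-\tau$, Pinsker's inequality gives $\|\mu_t-\bar\mu_t\|_1\le2\sqrt\eta$. The second-moment bounds and Cauchy–Schwarz then give

$$
\int(1+|v|)\,|\mu_t-\bar\mu_t|\le C\eta^{1/4}.
$$

Thus $|f_t[P]-f_t[\bar P]|\le C\eta^{1/4}(1+|v|)$, and

$$
J_F(P)\le-\log\xi(\mathbb B(0,R_0))+C\sqrt\eta .
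$$

Choose $R_0$ large and then $\eta$ small. ∎

### C. Collapse of the Cost

*Proof of Theorem 1.* Proposition 2, followed by Proposition 1 with $s_*=0$ and $\alpha=0$, gives $\mathcal C=0$ and the stated bounds on the approximating laws.

A minimizer would have zero cost and so would be an uncontrolled solution. By Girsanov's theorem, such a law is equivalent to the law with zero drift. Its terminal spatial density is therefore positive almost everywhere. This proves the statement on nonattainment.

Finally, suppose that $a$ has period $x_*$ and that $\rho_{\rm initial}$ is uniform. For every $P$, the drift and the initial law of $Q(P)$ are invariant under translation by $x_*$. So is its terminal spatial density $q$. Therefore

$$
\|\rho_{\rm final}-\rho_{\rm final}(\cdot-x_*)\|_1\le2\|\rho_{\rm final}-q\|_1\le2\sqrt{2J(P)}.\qquad∎
$$

*Proof of the Corollary.* Choose $\rho_{\rm final}\in\mathcal U$ of finite entropy. Theorem 1 provides an admissible law $P$ with bounded second moments and $J(P)\le\eta$.

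Under $P^{\otimes N}$, the empirical force on each agent differs from $f[P]$ by $O(N^{-1/2})$ in $L^2$. By the $N$-agent version of (3), the law $Q^N$ of the uncontrolled system satisfies

$$
H(P^{\otimes N},Q^N)\le2N\eta+O(1).
$$

The event $E$ in the statement has $P^{\otimes N}(E)\to1$, by the law of large numbers. The entropy inequality gives

$$
\log Q^N(E)\ge-\frac{H(P^{\otimes N},Q^N)+\log2}{P^{\otimes N}(E)} .
$$

Divide by $N$, let $N\to\infty$, and then let $\eta\to0$. ∎

## IV. BRIDGES WITH POSITIVE COST

Both lower bounds use the same coupling. Let $P$ be admissible, with $J:=J(P)$, and let $u$ be a control that gives equality in (3). We may assume $J\le1$, since $W_1$ is bounded on the torus.

Realize the fixed uncontrolled solution $(\bar X,\bar V)$, with law $\bar P$, using the same Brownian motion and $\bar X_0=X_0$. Given $X_0$, couple the initial velocities maximally. Then

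$$
\begin{gathered}
\operatorname{Prob}(V_0\ne\bar V_0)\le\sqrt{J/2},\qquad\mathbb E\int_0^T|u|\,dt\le C\sqrt J,\\
\mathbb E|V_0-\bar V_0|\le\int|v|\,|\mu_0-\nu_0| .
\end{gathered}\tag{15}
$$

### A. Priors with Exponential Moments

*Proof of Theorem 2.* By (4), $\sup_t|\bar V_t|$ has an exponential moment. Hence, for some small $c>0$ and every $L\ge1$,

$$
\mathbb E\big[|\bar V_t|\,\mathbf 1_{|\bar V_t|>L}\big]\le Ce^{-cL}.
$$

Split the last integral in (15) at $|v|=L$. Use Pinsker's inequality on the inner part, and the entropy inequality with $g=c|v|\mathbf 1_{|v|>L}$ on the outer part. This yields

$$
\mathbb E|V_0-\bar V_0|\le C\big(L\sqrt J+e^{-cL}\big).
$$

Let $\Delta_t:=\operatorname{dist}(X_t,\bar X_t)$, which is bounded, and let primes denote an independent copy. From (1),

$$
\begin{aligned}
&\mathbb E\big|f[P](X,V)-f[\bar P](\bar X,\bar V)\big|\\
&\qquad\le2\|a\|\,\mathbb E|V-\bar V|+\|a\|\,\mathbb E\big[(\Delta+\Delta')(|\bar V|+|\bar V'|)\big]\\
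&\qquad\le C\big(\mathbb E|V-\bar V|+L\,\mathbb E\Delta+e^{-cL}\big).
\end{aligned}
$$

Therefore $D(t):=\sqrt L\,\mathbb E\Delta_t+\mathbb E|V_t-\bar V_t|$ satisfies

$$
D(t)\le C\big(L\sqrt J+e^{-cL}\big)+C\sqrt L\int_0^tD(r)\,dr .
$$

Gronwall's inequality gives

$$
W_1(\rho_{\rm final},\rho^{\rm unc})\le CL\,e^{C\sqrt L}\big(\sqrt J+e^{-cL}\big).
$$

If $J>0$, take $L=1+c^{-1}\log(1/J)$. The right side is then at most $C_pJ^{1/p}$ for every $p>2$. If $J=0$, let $L\to\infty$. This proves the lower bound.

To see that $\mathcal C<\infty$, start the process with zero drift from a truncation of $\nu_0$ to bounded velocities. Reweight it so that $(X_0,X_T)\sim\rho_{\rm initial}\otimes\rho_{\rm final}$. The entropy is finite, because the conditional density of $X_T$ is bounded below. The resulting law has bounded second moments by (4). Canceling its alignment force, as in the baseline controller of [2], therefore takes finite energy.

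Now assume that all exponential moments are finite, and let $P_n$ be a minimizing sequence. For every $c>0$,

$$
\int_{|v|>L}|v|\,d\mu_0^n\le\frac1c\Big(J(P_n)+\log\int e^{c|v|\mathbf 1_{|v|>L}}d\xi\Big).
$$

Letting $L\to\infty$ and then $c\to\infty$ shows that $|V_0|$ is uniformly integrable.

Since $\mathbb E|f_t[P_n]|\le2\|a\|\,\mathbb E|V_t|$, Gronwall's inequality bounds the first moments uniformly in $n$ and $t$. The fields of $P_n$ thus lie in a single $\mathcal D_\Lambda$ and converge along a subsequence. Lemma 1 gives a limit law $P$ whose fields are the limiting fields. It has the prescribed marginals, and $J(P)\le\liminf_n J(P_n)$. ∎

### B. Bridges on the Circle

*Proof of Theorem 3.* Write $a=a_0+\Phi'$ with $\Phi$ periodic. Define $s(t)$ by

$$
\ddot s+a_0\dot s=a_0\,\mathbb EV_t,\qquad s(0)=\dot s(0)=0 .
$$

Let $Y_t:=X_t-s(t)$, let $\varrho_t$ be its law, and set

$$
U_t:=V_t-\dot s(t)+(\Phi*\varrho_t)(Y_t).
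$$

Differentiating under the expectation gives

$$
\frac d{dt}(\Phi*\varrho_t)(Y_t)=-f_t[P](X_t,V_t)-a_0(V_t-\mathbb EV_t).
$$

Consequently,

$$
\begin{aligned}
dY&=\big(U-(\Phi*\varrho_t)(Y)\big)dt,\\
dU&=\big[-a_0\big(U-(\Phi*\varrho_t)(Y)\big)+u\big]dt+\sigma\,dB .
\end{aligned}\tag{16}
$$

The interaction in (16) is bounded and Lipschitz, and it involves only the spatial law. The fast agents can act only through the rotation $s$.

The uncontrolled solution satisfies (16) with $u=0$ and its own rotation $\bar s$. On the event $V_0=\bar V_0$, the two transformed systems start from the same point. On that event, Gronwall's inequality gives

$$
\operatorname{dist}(Y_t,\bar Y_t)\le C\int_0^t\big(|u_r|+W_1(\varrho_r,\bar\varrho_r)\big)dr .
$$

On the complement, the distance is bounded. By (15),

$$
W_1(\varrho_t,\bar\varrho_t)\le C\sqrt J+C\int_0^tW_1(\varrho_r,\bar\varrho_r)\,dr .
$$

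Hence $W_1(\varrho_T,\bar\varrho_T)\le C\sqrt J$. These two measures are rotations of $\rho_{\rm final}$ and $\rho^{\rm unc}$, which proves the lower bound.

Conversely, suppose that $\alpha=0$ and $\rho_{\rm final}=\rho^{\rm unc}(\cdot-s_*)$. The law $\bar P$ has bounded second moments by (4). Proposition 1, applied to $\bar P$ with $F=0$, gives $\mathcal C(\rho_{\rm final})=0$. ∎

## V. EXAMPLES

### A. A Gaussian-Mixture Prior

The partial-information example in [2, Sec. V B] uses a mixture of two Gaussian velocity laws. All its exponential moments are finite. By Theorem 2, the corresponding periodic problem has a global minimizer. The theorem does not identify that minimizer with the stationary point computed in [2].

### B. Truncating a Heavy-Tailed Prior

Assume the hypotheses of the first part of Theorem 1, and condition $\xi$ on $|v|\le R$. Each truncated problem has a minimizer by Theorem 2.

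The competitors in Theorem 1 have bounded initial velocities, so each of them is available once $R$ is large. Conditioning the prior only lowers its cost. The truncated optimal values therefore tend to zero as $R\to\infty$, for every target. Thus a small prior mass beyond a velocity cutoff does not by itself justify that cutoff.

### C. A Logistic Component

Let $d\ge2$, let $a$ be aperiodic, and let $\xi$ be any prior. Replace $\xi$ by $(1-\varepsilon)\xi+\varepsilon\xi_\beta$, where $0<\varepsilon<1$ and

$$
\xi_\beta(v)=\prod_{i=1}^d\frac1{2\beta}\operatorname{sech}^2(v_i/\beta).
$$

The new prior has $\alpha\le2\sqrt d/\beta$. The replacement raises the cost $J_F$ of any fixed law by at most $-\log(1-\varepsilon)$. Since $\Pi$ does not depend on the prior, Propositions 1 and 2 give

$$
\limsup_{\beta\to\infty}\mathcal C(\rho_{\rm final})\le-\log(1-\varepsilon).
$$

A broad logistic component of small weight is thus enough to make a given target cheap.

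### D. Morse Interactions

No collapse occurs for the Morse model of [2], because its force is bounded, say by $g_0$. Let $Q^0$ be the law with zero drift started from $\nu_0$. Treating the force as part of the control in (3) gives

$$
H(P,Q^0)\le2J(P)+g_0^2T/\sigma^2 .
$$

The terminal spatial density of $Q^0$ is bounded above. Hence, for every velocity prior, the cost is at least $\frac12H(\rho_{\rm final},{\rm Leb})-C$. The collapse relies on the linear growth of the alignment force in the velocities.

## VI. CONCLUSIONS

On the torus, the evidence that two spatial snapshots provide against a Cucker–Smale model depends on the far tail of the velocity prior. For isotropic priors and aperiodic weights in dimension at least two, there is an exact alternative. With an exponential moment, every discrepancy from the prediction has a positive cost. Without one, every target of finite entropy has zero cost.

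Three cases remain open. We have not decided whether minimizers exist when only some exponential moments are finite, as for the logistic law. For $d\ge2$, we have not classified priors that are heavy-tailed in some directions only. Finally, the construction uses periodicity in an essential way, since each leader crosses the swarm many times. We make no claim of collapse on $\mathbb R^d$.

## APPENDIX A: COMPACTNESS AND UNCONTROLLED SOLUTIONS

*Proof of Lemma 1.* The common Lipschitz bound and weak convergence imply

$$
\int_IA_n(t,x)\,dt\to\int_IA(t,x)\,dt
$$

for every interval $I$ and every $x$. The same holds for $b_n$.

Fix an initial state and a Brownian path. The corresponding solutions are bounded by (4) and are equicontinuous. Approximating a uniform limit by step functions allows us to pass to the limit in the integral equation. The limiting equation has a unique solution, so the whole sequence converges. Thus $Q_n:=Q^{A_n,b_n}$ converges weakly to $Q^{A,b}$.

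For any event $E$, the entropy inequality gives

$$
P_n(E)\le\frac{H(P_n,Q_n)+\log2}{\log(1/Q_n(E))}.
$$

Tightness of $(Q_n)$ therefore implies tightness of $(P_n)$. The entropy bound for a limit $P$ follows from joint lower semicontinuity of $H$.

By the equality case of (3) and by (4), $\sup_t|V_t|$ is uniformly integrable under the laws $P_n$. This gives the convergence of the fields in (1). ∎

To construct an uncontrolled solution from an initial law with finite first moment, put $m:=\mathbb E|V_0|+\sigma\sqrt{dT}$. Consider the fields whose sizes and Lipschitz constants at time $t$ are at most $\|a\|$ for $A$, and $\|a\|me^{2\|a\|t}$ for $b$.

Under $Q^{A,b}$, Gronwall's inequality gives $\mathbb E|V_t|\le me^{2\|a\|t}$. The map that sends $(A,b)$ to the fields of $Q^{A,b}$ therefore preserves this compact convex set. It is continuous by Lemma 1. Schauder's theorem gives a fixed point, which is an uncontrolled solution.

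## APPENDIX B: MAPS GENERATED BY SHEAR FORCES

*Proof of Lemma 2.* Let $\mathcal G$ be the $C^\infty$ closure of the maps $\Psi_{F_*}$. The length of the time interval is immaterial, because the motion starts from rest and the force can be rescaled.

**Composition.** Apply $F_1$ on $[0,1]$, followed by $\varepsilon^{-2}F_2((s-1)/\varepsilon,\cdot)$ on $[1,1+\varepsilon]$. On the time scale of the second stage, the incoming velocity is $O(\varepsilon)$ in every $C^r$ norm. The terminal map therefore converges to $\Psi_{F_2}\circ\Psi_{F_1}$. Thus $\mathcal G$ is closed under composition.

For $w\in\mathcal E$, apply the force $w/\varepsilon$ on $[0,\varepsilon]$ and no force afterward. Letting $\varepsilon\to0$ shows that ${\rm id}+w\in\mathcal G$.

**A Lie algebra.** Let $\mathcal K$ be the set of smooth vector fields $Y$ for which there are $\phi_h\in\mathcal G$ with $(\phi_h-{\rm id})/h\to Y$ in $C^\infty$ as $h\downarrow0$.

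For such a family, the iterates $(\phi_{t/n})^n$ converge in $C^\infty$ to the flow $e^{tY}$. This is the convergence of Euler's scheme for the flow and its variational equations. Hence $Y\in\mathcal K$ exactly when $e^{tY}\in\mathcal G$ for all $t\ge0$.

It follows that $\mathcal K$ is a closed convex cone, and that $\mathcal L:=\mathcal K\cap(-\mathcal K)$ is a closed vector space containing $\mathcal E$. Commutators of flows run for time $\sqrt h$ show that $\mathcal L$ is closed under Lie brackets.

Inertia supplies a further operation. For $w\in\mathcal E$,

$$
({\rm id}-\sqrt h\,w)\circ({\rm id}+\sqrt h\,w)={\rm id}-h\,(w\cdot\nabla)w+O(h^{3/2}).
$$

A single shear satisfies $(w\cdot\nabla)w=0$. Taking $w=w_1\pm w_2$, with $w_1,w_2$ shears, therefore shows that

$$
(w_1\cdot\nabla)w_2+(w_2\cdot\nabla)w_1\in\mathcal L .
$$

Adding the Lie bracket gives

$$
(w_1\cdot\nabla)w_2\in\mathcal L.\tag{B1}
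$$

**Fourier modes.** Complexify $\mathcal L$, and let $\chi_k:=e^{2\pi ik\cdot x}$. Since $k^\perp$ is spanned by integer vectors, $p\chi_k\in\mathcal L$ whenever $k\in S$ and $p\cdot k=0$. We have

$$
\begin{aligned}
(p\chi_k\cdot\nabla)(q\chi_l)&=2\pi i\,(l\cdot p)\,q\,\chi_{k+l},\\
[p\chi_k,q\chi_l]&=2\pi i\,\big((l\cdot p)q-(k\cdot q)p\big)\chi_{k+l}.
\end{aligned}\tag{B2}
$$

Call $n\in\mathbb Z^d$ *complete* if $\mathbb C^d\chi_n\subset\mathcal L$.

1. *If $k,l\in S$ are linearly independent, then $k+l$ is complete.* Choose $p\perp k$ with $l\cdot p\ne0$. Then (B1) and (B2) give $l^\perp\chi_{k+l}\subset\mathcal L$. By symmetry, $k^\perp\chi_{k+l}\subset\mathcal L$. These two hyperplanes span $\mathbb C^d$.

2. *If $n$ is complete and $k\in S$ is linearly independent of $n$, then $n+k$ is complete.* Choose $p\perp k$ with $n\cdot p\ne0$. The map $q\mapsto(k\cdot q)p$ is nilpotent, so $q\mapsto(n\cdot p)q-(k\cdot q)p$ is invertible. Now apply the bracket formula in (B2).

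The periods of $a$ form the annihilator of the subgroup generated by $S$. Aperiodicity therefore means that $S$ generates $\mathbb Z^d$. Since $d\ge2$, every $k\in S$ is linearly independent of some $l\in S$. In particular, item 1 provides a nonzero complete vector.

Item 2 extends to parallel $n$ and $k$, provided that $n$ and $n+k$ are nonzero. For this, take $l\in S$ independent of $k$ and use the route

$$
n\to n+l\to n+l+k\to n+k .
$$

Any two nonzero lattice points are joined by steps in $S$ that avoid the origin. Indeed, a passage $k\to0\to l$ can be replaced by $k\to k+l\to l$ if $l\ne-k$. If $l=-k$, take $l'\in S$ independent of $k$ and use

$$
k\to k+l'\to l'\to l'-k\to-k .
$$

Thus every nonzero $n$ is complete. The origin is complete as well, because

$$
[p\chi_n,n\chi_{-n}]=-2\pi i\big((n\cdot p)n+|n|^2p\big)
$$

is an invertible function of $p$.

Hence $\mathcal L$ contains all trigonometric vector fields. Being closed, it contains all smooth vector fields. Finally, the flow of a smooth time-dependent field is a $C^\infty$ limit of compositions of autonomous flows, so its time-one map belongs to $\mathcal G$. ∎
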